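# A Short Proof of the Statistical Properties of Estimated Probabilistic Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

*We give a short proof of the main result of Chi (1999): a probabilistic context-free grammar (PCFG) obtained by the relative weighted frequency method is subcritical and proper, reproduces the mean rule frequencies of its data, and has finite entropy and finite moments of parse size of every order. The first four properties follow together from one convergent series. The last follows from one reweighting of the rules, which in fact yields an exponential moment. The proof is self-contained and uses no Perron-Frobenius theory, induction on moments, or martingales. The same series also shows that renormalizing a connected improper PCFG makes it subcritical.*

## 1. Introduction

We begin by describing the result, its existing proofs, and what is simpler here.

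### 1.1 Properties of Estimated PCFGs

Take a weighted collection of parses. Let $F(A\to\alpha)$ be the average number of times the rule $A\to\alpha$ is used in a parse, and $F(A)$ the average number of nodes labeled $A$. The relative weighted frequency method sets $p(A\to\alpha)=F(A\to\alpha)/F(A)$. It covers both estimation from a treebank and each iteration of the EM algorithm.

Arbitrary production probabilities can behave badly. With the rules $S\to SS$ and $S\to a$, the mean size of a parse is infinite if $p(S\to SS)=1/2$, and derivations may never end if $p(S\to SS)>1/2$. Chi (1999) showed that the method avoids both defects. His result has five parts, listed here with his numbering:

- **(a)** The PCFG is subcritical (Proposition 5).
- **(b)** From every nonterminal, the finite parses have total probability one (Proposition 1 and Corollary 1).
- **(c)** The mean frequency of $A\to\alpha$ is $F(A\to\alpha)$ (Proposition 3).
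- **(d)** The entropy is finite and is an explicit function of $F$ (Corollary 2).
- **(e)** The size of a parse has finite moments of all orders (Proposition 2).

### 1.2 Earlier Proofs

Part (b) has several proofs. Chi and Geman (1998) use a union bound, Nederhof and Satta (2006) use renormalization, and Bottou and Viegas (2026, Corollary 5.5) use an identity for the logarithms of the halting probabilities. Some of these are very short, and we claim no improvement for (b) in isolation. However, (b) does not exclude the critical case, in which (a), (d), and (e) can all fail.

For (a), Chi (1999) extends a result of Sánchez and Benedí (1997) by means of the Perron-Frobenius theorem. For (e), he inducts on the order of the moment, truncating trees by height and bounding a multinomial expansion. His second proof of (e) keeps these steps and adds the spectral radius formula. Part (c) then takes a separate computation, which needs the finiteness of the mean.

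Corazza and Satta (2006) study the entropy when the data are a distribution on infinitely many parses. Etessami, Stewart, and Yannakakis (2013, Proposition 4) obtain (a) and (b) in that setting. Once the mean size is known to be finite, (e) can also be deduced from Brázdil et al. (2015, Proposition 9), who get an exponential tail by constructing a martingale and applying Azuma's inequality.

### 1.3 The Present Proof

Counting nodes in the data gives the equation $F=\delta_S+F\mathbf M$, where $\mathbf M$ is the mean matrix of the PCFG. Iterating it shows that the series $\sum_k\delta_S\mathbf M^k$ converges. The vanishing of its tail gives (a) and (b), and its sum gives (c) and (d). Thus the three separate arguments for (a), (b), and (c) become one, which needs neither a Perron eigenvector nor a prior moment bound.

For (e), we reweight the rules so that the weights at each nonterminal total at most one, while each parse gains a factor exponential in its size. The new weights of all parses total at most one, and this inequality is the desired moment bound.

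The ingredients have precedents.

- The counting identity is in Chi and Geman (1998) and Chi (1999, Lemma 1). We believe its matrix form is also the starting point of Etessami, Stewart, and Yannakakis (2013).
- Our Lemma 1 is a version of a classical fact about Leontief input-output matrices (see Gale 1960). The step from $\mathbf M^k\to0$ to properness is standard (Booth and Thompson 1973).
- The reweighting is an exponential tilt in the manner of Chernoff (1952). Tilts are applied to random trees by Dembo, Mörters, and Sheffield (2003) and Bottou and Viegas (2026), among others. Our exponent is a variant of the martingale increment of Brázdil et al. (2015), and it telescopes as the factors in Chi's renormalization formula do.

Our contribution is the arrangement of these ideas into a short, elementary proof of all five parts.

### 1.4 Summary

Section 2 fixes notation. Section 3 proves (a), (b), and (c), and Section 4 proves (d) and (e). Section 5, which is not needed for the main result, applies Lemma 1 to renormalized PCFGs.

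## 2. Notations and Definitions

**Definition 1**

A context-free grammar has finite sets $N$ of nonterminals, $T$ of terminals, and $R$ of rules, and a start symbol $S$. Null and unit rules are permitted. Let $\Omega_A$ be the set of finite parses with root $A\in N$, and let $\Omega=\Omega_S$.

For a parse $\tau$, let $f(A\to\alpha;\tau)$ count the uses of $A\to\alpha$, let $f(A;\tau)$ count the nodes labeled $A$, and let the size $|\tau|$ count all nonterminal nodes. Let $n(B;\alpha)$ count the occurrences of $B$ in the string $\alpha$. Write $\delta_A$ for the row vector indexed by $N$ with 1 at $A$ and 0 elsewhere, and $\mathbf 1$ for the column vector of ones.

Every node is either the root or the child of exactly one node. Hence, for $\tau\in\Omega_A$ and $B\in N$,

$$f(B;\tau)=\delta_A(B)+\sum_{(C\to\alpha)\in R}f(C\to\alpha;\tau)\,n(B;\alpha).\tag{1}$$

**Definition 2**

For weights $w:R\to[0,\infty)$, put

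$$w(\tau)=\prod_{r\in R}w(r)^{f(r;\tau)},\qquad w(\Omega_A)=\sum_{\tau\in\Omega_A}w(\tau).$$

Weights $p$ are *production probabilities* if $\sum_\alpha p(A\to\alpha)=1$ for each $A$. They are *proper* if $p(\Omega)=1$. We write $E_p\,g(\tau)=\sum_{\tau\in\Omega}p(\tau)g(\tau)$, and the entropy is $H(p)=-\sum_{\tau\in\Omega}p(\tau)\log p(\tau)$. As usual, $0^0=1$ and $0\log0=0$.

**Definition 3**

The *mean matrix* of $p$ is

$$\mathbf M(A,B)=\sum_\alpha p(A\to\alpha)\,n(B;\alpha),\qquad A,B\in N.$$

The PCFG is *subcritical* if every eigenvalue of $\mathbf M$ has modulus less than one.

**Definition 4**

The *random derivation* from $A$ starts with a root labeled $A$, at depth 0, and expands each nonterminal node by a rule drawn independently according to $p$. The resulting tree may be infinite. It equals a given $\tau\in\Omega_A$ with probability $p(\tau)$.

A node labeled $C$ has on average $\mathbf M(C,B)$ children labeled $B$. So, by induction on $k$, the expected number of nodes labeled $B$ at depth $k$ is $\mathbf M^k(A,B)$. An infinite tree has a nonterminal node at every depth, and therefore

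$$0\le 1-p(\Omega_A)\le\sum_{B\in N}\mathbf M^k(A,B)\qquad\text{for every }k.\tag{2}$$

## 3. Branching Rate, Properness, and Mean Frequencies

Let $W$ be a probability distribution on $\Omega$ with finite mean size, such that every nonterminal occurs in some parse of positive weight. Chi's setting is the case in which $W$ has finite support. Define

$$F(A\to\alpha)=\sum_{\tau\in\Omega}W(\tau)f(A\to\alpha;\tau),\qquad F(A)=\sum_{\tau\in\Omega}W(\tau)f(A;\tau).$$

Then $0<F(A)<\infty$, and the relative weighted frequency method assigns the production probabilities

$$p(A\to\alpha)=\frac{F(A\to\alpha)}{F(A)}.\tag{3}$$

We need one fact about nonnegative matrices.

**Lemma 1**

Let $\mathbf M$ be a nonnegative square matrix, and let $x$ and $b$ be nonnegative row vectors with $x=b+x\mathbf M$. Suppose that for each index $B$ there is a $k\ge0$ with $(b\mathbf M^k)(B)>0$. Then $\mathbf M^k\to0$ and $x=\sum_{k\ge0}b\mathbf M^k$.

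**Proof**

Substituting the equation into itself gives

$$x=b+b\mathbf M+\dots+b\mathbf M^{k-1}+x\mathbf M^k.\tag{4}$$

All terms are nonnegative, so the series $y=\sum_{j\ge0}b\mathbf M^j$ converges. Its tail $\sum_{j\ge k}b\mathbf M^j=y\mathbf M^k$ therefore tends to 0. By hypothesis every entry of $y$ is positive, so $\mathbf M^k\to0$. Letting $k\to\infty$ in (4) gives $x=y$. □

**Proposition 1**

Let $p$ be given by (3). Then

- **(a)** the PCFG is subcritical;
- **(b)** $p(\Omega_A)=1$ for every $A\in N$;
- **(c)** $E_pf(A\to\alpha;\tau)=F(A\to\alpha)$ for every rule.

**Proof**

Regard $F=(F(A))_{A\in N}$ as a row vector. Averaging (1) with respect to $W$ and using $F(C\to\alpha)=F(C)p(C\to\alpha)$, we get

$$F=\delta_S+F\mathbf M.$$

Each $B\in N$ occurs, at some depth $k$, in a parse $\tau$ with $W(\tau)>0$. By (3), $p(\tau)>0$, and so $\mathbf M^k(S,B)>0$. Lemma 1 now gives

$$\mathbf M^k\to0,\qquad F(A)=\sum_{k\ge0}\mathbf M^k(S,A).$$

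The first relation forces $\lambda^k\to0$ for every eigenvalue $\lambda$ of $\mathbf M$, which is (a). Together with (2), it gives (b).

The second relation says that the random derivation from $S$, which is almost surely finite by (b), has on average $F(A)$ nodes labeled $A$. Each such node, once created, chooses $A\to\alpha$ with probability $p(A\to\alpha)$. The mean frequency of this rule is thus $F(A)p(A\to\alpha)=F(A\to\alpha)$, which is (c). □

## 4. Entropy and Moments

The entropy can be read off from the mean frequencies.

**Corollary 1**

If $p$ is given by (3), then

$$H(p)=\sum_{A\in N}F(A)\log F(A)-\sum_{r\in R}F(r)\log F(r)<\infty.$$

**Proof**

If $p(\tau)>0$, then $\log p(\tau)=\sum_r f(r;\tau)\log p(r)$, where $r$ runs over the rules of positive probability. By Proposition 1(c), $H(p)=-\sum_rF(r)\log p(r)$. Now substitute (3) and use $\sum_\alpha F(A\to\alpha)=F(A)$. □

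For the moments, the only property of $p$ we use is that 1 is not an eigenvalue of its mean matrix.

**Proposition 2**

Let $p$ be any production probabilities for which $\mathbf I-\mathbf M$ is invertible. Then there is a $t>0$ such that $\sum_{\tau\in\Omega_A}p(\tau)e^{t|\tau|}<\infty$ for every $A\in N$.

**Proof**

Let $v$ solve $v=2\cdot\mathbf 1+\mathbf Mv$, and define

$$d(A\to\alpha)=1-v(A)+\sum_{B\in N}n(B;\alpha)v(B),\qquad q(r)=p(r)e^{t\,d(r)}.$$

At $t=0$, the sum $\sum_\alpha q(A\to\alpha)$ has value 1 and derivative

$$\sum_\alpha p(A\to\alpha)\,d(A\to\alpha)=1-v(A)+(\mathbf Mv)(A)=-1.$$

Since $N$ is finite, we can fix $t>0$ such that this sum is at most 1 for every $A$. It follows that $q(\Omega_A)\le1$. Indeed, run the random derivation with $q$, abandoning it at each node with the leftover probability. The numbers $q(\tau)$, $\tau\in\Omega_A$, are then the probabilities of mutually exclusive outcomes.

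Now add up $d$ over the nonterminal nodes of a parse $\tau\in\Omega_A$. By (1), the values of $v$ cancel everywhere except at the root, leaving $|\tau|-v(A)$. Hence

$$\sum_{\tau\in\Omega_A}p(\tau)\,e^{t(|\tau|-v(A))}=q(\Omega_A)\le1.\qquad\square$$

**Corollary 2**

If $p$ is subcritical, and in particular if it is given by (3), then $\sum_{\tau\in\Omega_A}p(\tau)|\tau|^m<\infty$ for every $A\in N$ and every integer $m\ge0$.

**Proof**

Subcriticality makes $\mathbf I-\mathbf M$ invertible, and $|\tau|^m\le m!\,t^{-m}e^{t|\tau|}$. □

This completes the proof of (a) through (e).

As an illustration, take the rules $S\to SS$ and $S\to a$, and let the data be the single parse of $aa$. Then $p(S\to SS)=1/3$, $\mathbf M=2/3$, and $v=6$, and the two values of $d$ are $7$ and $-5$. Since $\frac13z^7+\frac23z^{-5}<1$ at $z=1.05$, the proof gives $E_p\,1.05^{|\tau|}\le1.05^6$.

## 5. Branching Rates of Renormalized PCFGs

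Lemma 1 also yields the other subcriticality result of Chi (1999, Proposition 7). In this section, every nonterminal is assumed to occur in some parse in $\Omega$.

We first recall the renormalization formula (Chi 1999, Proposition 4) with its known telescoping proof (see Bottou and Viegas 2026, Lemma 5.2). Let $w$ be positive weights with $w(\Omega)<\infty$, and put $Z(A)=w(\Omega_A)>0$. Each $Z(A)$ is finite, because substituting the members of $\Omega_A$ at a fixed $A$-node of a fixed parse gives distinct members of $\Omega$ and multiplies their weights by a positive constant. Define

$$\tilde p(A\to\alpha)=\frac{w(A\to\alpha)}{Z(A)}\prod_{B\in N}Z(B)^{n(B;\alpha)}.\tag{5}$$

Splitting parses at the root shows that these are production probabilities. By (1), $\tilde p(\tau)=w(\tau)/Z(A)$ for $\tau\in\Omega_A$. Thus the Gibbs distribution $w(\tau)/w(\Omega)$ is that of a PCFG.

A PCFG is *connected* if for all $A,B\in N$ there is a $k\ge1$ with $\mathbf M^k(A,B)>0$.

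**Proposition 3**

Let $p$ be positive on all rules, connected, and improper. Then the PCFG $\tilde p$ given by (5) with $w=p$ is subcritical.

**Proof**

First, some rule has at least two nonterminal occurrences on its right side. Otherwise, the entries of $c=\mathbf 1-\mathbf M\mathbf 1$ would be the probabilities of choosing a rule with none. Then $c\ge0$, and $c\ne0$ because finite parses exist. By connectedness, Lemma 1 would apply to the transpose of $\mathbf 1=c+\mathbf M\mathbf 1$, and (2) would make $p$ proper.

Following Chi, put $u(A)=1/Z(A)-1\ge0$. By (5),

$$1+u(A)=\sum_\alpha\frac{p(A\to\alpha)}{Z(A)}=\sum_\alpha\tilde p(A\to\alpha)\prod_{B\in N}(1+u(B))^{n(B;\alpha)}.$$

Expanding the products gives $u=b+\tilde{\mathbf M}u$, where $\tilde{\mathbf M}$ is the mean matrix of $\tilde p$ and $b\ge0$ collects the terms of degree at least two in $u$.

The matrices $\tilde{\mathbf M}$ and $\mathbf M$ have the same zero entries, so $\tilde p$ is connected. Since $u(S)>0$ and $u\ge\tilde{\mathbf M}^ku$ for all $k$, every entry of $u$ is positive. The rule found above then makes $b\ne0$. By connectedness, Lemma 1 applies to the transpose of $u=b+\tilde{\mathbf M}u$. Hence $\tilde{\mathbf M}^k\to0$, and $\tilde p$ is subcritical. □
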